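# Tasks Without Surprises: When Bounded Data per Task Suffices in Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a learner that receives only $m$ examples from each of an endless sequence of binary classification tasks can, on average, approach the Bayes risks of the individual tasks. For an arbitrary task process of known law, this is possible for all data distributions if and only if the process is *tight* and has *vanishing surprise*. One example per task then suffices. For stationary ergodic processes, the condition is zero Kolmogorov–Sinai entropy.

We also find the price of positive entropy $h$. A single learner has long-run risk at most an explicit value $\Psi(p,h/m)\le p+\sqrt{h/(2m)}$ on every stationary ergodic process with mean Bayes risk $p$. For every invertible ergodic dynamics of the tasks, this value is the exact worst case over data distributions.

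Finally, fix a stationary ergodic process and data distributions for which an example carries finite information about its task. If any fixed number of examples per task suffices, then two do.

## 1. Introduction

Many learning systems never receive one large dataset. They meet a stream of small tasks, such as another day of traffic or another state of a sensor. Multi-task and lifelong learning (Caruana, 1997; Baxter, 2000) rest on the hope that many tasks can compensate for little data in each. We ask when they compensate fully, so that tasks are eventually solved as well as with unlimited data.

Most guarantees contain a term that vanishes only as the number $m$ of examples per task grows (Pentina & Lampert, 2014; Maurer et al., 2016; Alquier et al., 2017). The MTLAB algorithm of *Tasks Without Borders* (Anonymous, n.d.) avoids such a term for any stochastic task process, but it competes with one predictor shared by all tasks. Its variant MTLAB.MS competes with the best predictor for the current task, provided that it is told the discrepancies between tasks. If these are estimated from bounded samples, a non-vanishing term returns.

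In this work, we show that the decisive quantity is the rate at which the task sequence produces new information. The tasks need not resemble each other, and the capacity of the classifiers need not be bounded.

Our first contribution is an exact relation between the entropy of the tasks and the attainable risk. The upper bound holds for all stationary ergodic processes, and the matching lower bound holds for each invertible ergodic dynamics. For noiseless tasks with an entropy of $b$ bits, the worst-case error is exactly $\min\{1/2,\,b/(2m)\}$.

Our second contribution drops stationarity. It characterizes all task processes that can be learned from bounded samples, whatever the data distributions, by a learner that knows the law of the process.

Our third contribution concerns one fixed stationary ergodic environment. Suppose that an example has finite mutual information with its task, and that a learner tailored to the environment succeeds with a million examples per task. Then a learner that knows nothing about the environment succeeds with two. Neither the number two nor the information condition can be dispensed with.

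## 2. Learning from a stochastic sequence of tasks

In this section we fix the notation, describe the learner, and relate its risk to the entropy of the tasks.

The tasks $k_1,k_2,\ldots$ form a stochastic process on a standard Borel space $\mathbb K$. The input set $\mathcal X$ is an uncountable standard Borel space, such as $\mathbb R^d$, and $\mathcal Y=\{0,1\}$. An *assignment* is a Markov kernel $k\mapsto D_k$ from $\mathbb K$ to $\mathcal X\times\mathcal Y$. Given the task sequence, the datasets $S_t\sim D_{k_t}^m$ are independent. Only the datasets are observed.

A classifier is a measurable map $\phi:\mathcal X\to[0,1]$, read as the probability of predicting 1. Its risk on task $t$ is
$$\mathrm{er}_t(\phi)=\mathbb E_{(x,y)\sim D_{k_t}}|\phi(x)-y|,$$
and $\mathrm{opt}_t=\inf_\phi \mathrm{er}_t(\phi)$ is the Bayes risk. A *learner* measurably maps $S_1,\ldots,S_t$ to a classifier $\phi_t$. Any internal randomness can be averaged into $\phi_t$. We write
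$$R_n=\frac1n\sum_{t=1}^n\mathrm{er}_t(\phi_t),\qquad R_n^*=\frac1n\sum_{t=1}^n\mathrm{opt}_t,$$
and call the learner *consistent* if $R_n-R_n^*\to0$ almost surely.

Logarithms are natural, $H$ is Shannon entropy, $I$ is mutual information, and $\mathrm{kl}$ is the KL divergence between Bernoulli distributions. Stationary processes are extended to all $t\in\mathbb Z$. The Kolmogorov–Sinai *entropy* of a stationary task process is
$$h=\sup_\xi H\big(\xi(k_0)\mid \xi(k_{-1}),\xi(k_{-2}),\ldots\big)\in[0,\infty],$$
where $\xi$ ranges over the finite-valued measurable functions on $\mathbb K$.

### 2.1. Learning along paths of classifiers

Let $\mathcal H$ consist of the indicators of a countable algebra that generates the Borel sets of $\mathcal X$. Under every distribution, the infimum of the risk over $\mathcal H$ is the Bayes risk. A *path* is a sequence $g_1,g_2,\ldots$ in $\mathcal H$, with one classifier for each task.

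Like MTLAB, our learner makes one online pass over all examples and averages its predictors within each task. Its weights, however, are placed on paths. Figure 1 gives the procedure.

> **Input:** a prior $\nu$ on paths.
>
> **Before the $i$-th example of task $t$:**
> - For each rational $\eta>0$:
>   - give the path $g_{1:t}$ the weight $\nu(g_{1:t})e^{-\eta L}$, where $L$ counts its mistakes so far and $g_s$ is judged on task $s$;
>   - let $v(x)$ be the fraction of the weight on paths with $g_t(x)=1$;
>   - set $\Delta_y(x)=-\log\big(1-(1-e^{-\eta})|v(x)-y|\big)$ and $\phi^\eta=\Delta_0/(\Delta_0+\Delta_1)$.
> - Combine the classifiers $\phi^\eta$ and the constant $1/2$ into $\phi_{t,i}$ by exponential weights, as specified in Lemma S1.
>
> **Output** for task $t$ the average $\phi_t$ of the $\phi_{t,i}$.

*Figure 1. The path learner.*

The *universal prior* $\nu^*$ is a countable mixture of finite-order Markov chains on finite subsets of $\mathcal H$, defined in the supplementary material. For $0\le p\le q\le 1/2$ and $c\in[0,\infty]$, put
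$$\Phi(p,q)=2q\,\mathrm{kl}\Big(\frac{p}{2q}\,\Big\|\,\frac12\Big),\qquad \Psi(p,c)=\max\{q\in[p,\tfrac12]:\Phi(p,q)\le c\},$$
with $\Phi(0,0)=0$. The function $\Phi(p,\cdot)$ is continuous and strictly increasing.

**Theorem 1.** *For every stationary ergodic task process of entropy $h$, every assignment and every $m\ge1$, the path learner with prior $\nu^*$ satisfies*
$$\limsup_{n\to\infty}R_n\le\Psi(p,h/m)\quad\text{almost surely},\qquad p=\mathbb E\,\mathrm{opt}_1 .$$

Pinsker's inequality gives $\Phi(p,q)\ge(q-p)^2/q$, which yields a simpler form.

**Corollary.** *Under the same assumptions, $\limsup_n(R_n-R_n^*)\le\sqrt{h/(2m)}$ almost surely. If $h=0$, the learner is consistent with $m=1$.*

The next result shows that this bound is attained separately for each dynamics.

**Theorem 2.** *Let $T$ be an invertible, ergodic, measure-preserving map of a probability space $(\mathbb K,\mu)$, with entropy $h$. Let $k_0\sim\mu$ and $k_t=T^tk_0$. For all $m\ge1$ and $p\in[0,1/2]$,*
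$$\sup_{D:\ \mathbb E\,\mathrm{opt}_1=p}\ \ \inf_{\text{learners}}\ \ \limsup_{n\to\infty}\mathbb E R_n=\Psi(p,h/m).$$
*The learners may know $T$, $\mu$ and $D$. The lower bound persists if they also see all future datasets, and if all tasks share one input distribution.*

Thus the worst-case risk depends on the dynamics only through its entropy. Knowledge of the environment, hindsight and unlabelled data do not lower it.

Every stationary ergodic process takes the form of Theorem 2 once a task is identified with the whole shifted sequence. The hard assignments are measurable functions of this full state. If assignments may depend on only part of the state, Theorem 1 need not be tight.

### 2.2. Connection to PAC-Bayes bounds

The same argument applies in the setting of MTLAB, with a general loss and Gibbs predictors over a given class. In this subsection, $\mathrm{opt}_t$ is the infimum of the risk over that class.

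**Theorem 3.** *For every countable class and every loss with values in $[0,1]$, there is a learner with Gibbs outputs such that, for every stationary ergodic task process and every assignment,*
$$\limsup_n R_n\le\max\{q\in[p,1]:\mathrm{kl}(p\|q)\le h/m\}\quad\text{almost surely},\qquad p=\mathbb E\,\mathrm{opt}_1.$$
*For one fixed class and loss, this value is exact among learners with Gibbs outputs, in the sense of the identity in Theorem 2, for every such $T$, every $m$ and every $p\in[0,1]$.*

This resembles the PAC-Bayes-kl bound (Seeger, 2002). Here, however, both arguments are true risks, and the entropy of the tasks replaces the divergence from the prior.

### 2.3. Task processes without stationarity

For measurable $A\subseteq\mathbb K$, let $b_t=\mathbf 1\{k_t\in A\}$, let $P_A$ be the law of this sequence, and let $\mathrm{freq}(A)=\limsup_n\frac1n\sum_{t\le n}b_t$.

**Definition 1.** *A task process is* tight *if $\mathbb E\,\mathrm{freq}(A_j)\to0$ whenever $A_j\downarrow\emptyset$. It has* vanishing surprise *if, for every measurable $A$,*
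$$\frac1n\log\frac1{P_A(b_1,\ldots,b_n)}\to0\quad\text{almost surely}.$$

Tightness is Condition 1 of Hanneke (2021), applied here to hidden tasks instead of observed inputs.

**Theorem 4.** *For an arbitrary task process, the following are equivalent.*

*(a) For some $m$, some learner is consistent under every assignment. It may know the law of the process, and at time $n$ it may revise $\phi_1,\ldots,\phi_n$.*

*(b) For $m=1$, the path learner, with a prior that depends only on the law of the process, is consistent under every assignment.*

*(c) The process is tight and has vanishing surprise.*

*For a stationary ergodic process, these conditions are equivalent to $h=0$, and $\nu^*$ can be used in (b).*

In general, the learner must depend on the law. Every deterministic sequence of two tasks satisfies (c). By Fubini's theorem, a learner consistent for all of them would be consistent for two tasks chosen by fair coin flips, and that process violates (c).

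## 3. Guarantees for a fixed environment

A particular assignment can be much easier than the worst one. Its tasks may have similar Bayes classifiers, or their examples may give them away. We now fix both the process and the assignment.

We need one variant of Figure 1. The path learner *with context* sets aside the first example $z_t$ of each task and trains on the others. Its prior probability of $g_t$ given $g_{1:t-1}$ may depend on $z_1,\ldots,z_t$. The prior $\nu^*$ has a corresponding version.

**Theorem 5.** *Fix a stationary ergodic task process and an assignment with $I(k_0;z_0)<\infty$. The following are equivalent.*

*(a) For some $m$, some learner is consistent. It may know the law of the process and the assignment.*

*(b) For $m=2$, the path learner with context and prior $\nu^*$ is consistent.*

*(c) For every $\varepsilon>0$, the process $(k_t,z_t)$ extends to a stationary ergodic process $(k_t,z_t,G_t)$, with $G_t$ in a finite subset of $\mathcal H$, such that*
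$$\mathbb E[\mathrm{er}_0(G_0)-\mathrm{opt}_0]\le\varepsilon,\qquad H(G_0\mid G_{<0},z_{\le0})=0.$$

*If no two distributions $D_k,D_{k'}$ are mutually singular, the equivalence also holds with $m=1$ and no context in (b), and with the $z_t$ omitted in (c).*

The information condition holds if $\mathbb K$ is finite. It also holds if the input distributions have uniformly bounded densities with respect to one probability measure, and in particular if they coincide.

Additional examples can speed up convergence or reduce a positive excess risk. Under the assumptions of Theorem 5, however, they never turn an unlearnable environment into a learnable one beyond $m=2$. The supplementary material shows that two examples can be necessary, and that without the information condition the required number can be arbitrarily large.

## 4. Per-task bounds

We now turn from averages to the risk on the latest task. For $j\le n$, run the path learner with prior $\nu^*$ on $S_{n-j+1},\ldots,S_n$ and keep its last output. Let $\bar\phi_n$ be the average of these $n$ classifiers. We call a process *periodic* if, for some $L\ge1$, $k_{t+L}=k_t$ for all $t$ almost surely.

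**Theorem 6.** *Let the task process be stationary and ergodic.*

*(i) Under every assignment, $\limsup_n\mathbb E\,\mathrm{er}_n(\bar\phi_n)\le\Psi(p,h/m)$, where $p=\mathbb E\,\mathrm{opt}_1$. If $h=0$, then $\mathrm{er}_n(\bar\phi_n)-\mathrm{opt}_n\to0$ in probability.*

*(ii) For any fixed $m\ge1$, a learner with $\mathrm{er}_n(\phi_n)-\mathrm{opt}_n\to0$ almost surely under every assignment exists if and only if the process is periodic.*

For zero-entropy processes, part (i) gives the kind of per-task convergence sought by MTLAB.MS, without discrepancies and without a residual threshold.

## 5. Conclusion

We characterized the task processes for which bounded data per task suffices to reach the Bayes risk. For invertible ergodic dynamics, we also computed the exact worst-case risk when it does not. Our results are asymptotic, and we claim neither convergence rates nor computational efficiency. Obtaining both for structured families of zero-entropy processes is a natural next step.

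## References

Algoet, P. H. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40, 1994.

Alquier, P., Mai, T. T., and Pontil, M. Regret bounds for lifelong learning. In *AISTATS*, 2017.

Anonymous. Tasks without borders: A new approach to online multi-task learning. Manuscript, n.d.

Barron, A. R. *Logically Smooth Density Estimation*. PhD thesis, Stanford University, 1985.

Baxter, J. A model of inductive bias learning. *JAIR*, 12, 2000.

Caruana, R. Multitask learning. *Machine Learning*, 28, 1997.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., and Warmuth, M. K. How to use expert advice. *Journal of the ACM*, 44, 1997.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Furstenberg, H. Strict ergodicity and transformation of the torus. *American Journal of Mathematics*, 83, 1961.

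Furstenberg, H. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, 1, 1967.

Hanneke, S. Learning whenever learning is possible: Universal learning under general stochastic processes. *JMLR*, 22, 2021.

Hanneke, S. and Kpotufe, S. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50, 2022.

Hanneke, S. and Xu, M. When more data doesn't help: Limits of adaptation in multitask learning. In *ICML*, 2026.

Haussler, D., Kearns, M., and Schapire, R. E. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32, 1998.

Lalley, S. P. Beneath the noise, chaos. *Annals of Statistics*, 27, 1999.

Lev, N., Peled, R., and Peres, Y. Separating signal from noise. *Proceedings of the London Mathematical Society*, 110, 2015.

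Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 17, 2016.

McGoff, K. and Nobel, A. B. Empirical risk minimization and complexity of dynamical models. *Annals of Statistics*, 48, 2020.

Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

Pentina, A. and Lampert, C. H. Lifelong learning with non-iid tasks. In *NIPS*, 2015.

Pinsker, M. S. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

Riou, C., Alquier, P., and Chérief-Abdellatif, B.-E. Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709, 2023.

Rokhlin, V. A. and Sinai, Ya. G. Construction and properties of invariant measurable partitions. *Doklady Akademii Nauk SSSR*, 141, 1961.

Ryabko, B. Ya. Prediction of random sequences and universal coding. *Problems of Information Transmission*, 24, 1988.

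Seeger, M. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3, 2002.

Shannon, C. E. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2, 1956.

Sinai, Ya. G. On a weak isomorphism of transformations with invariant measure. *Matematicheskii Sbornik*, 63, 1964.

Vovk, V. Aggregating strategies. In *COLT*, 1990.

Vovk, V. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56, 1998.

Vovk, V. Derandomizing stochastic prediction strategies. *Machine Learning*, 35, 1999.

Weissman, T., Ordentlich, E., Weinberger, M. J., Somekh-Baruch, A., and Merhav, N. Universal filtering via prediction. *IEEE Transactions on Information Theory*, 53, 2007.

Zimin, A. and Lampert, C. H. Learning theory for conditional risk minimization. In *AISTATS*, 2017.

# Supplementary material

## Related work

Dependent tasks and data were studied by Pentina & Lampert (2015) and Zimin & Lampert (2017). For i.i.d. tasks, Riou et al. (2023) obtain fast rates in the number of tasks, with vanishing excess risk when the tasks share their optimal parameter. Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) prove limits on adaptive rates for tasks with a common optimal classifier. In our setting, the optimal classifier can change at every step.

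Universal prediction (Algoet, 1994) matches the best predictor based on past observations. Universal filtering (Weissman et al., 2007) estimates a signal observed through a known channel. Our benchmark knows the hidden task itself, and we ask when that knowledge can be dispensed with.

The link between zero entropy and recovery from noise goes back to Furstenberg (1967). Lalley (1999) and Lev et al. (2015) study recovery under additive noise, and McGoff & Nobel (2020) analyse empirical risk minimization over zero-entropy dynamical models. These works and Algoet's are the closest precedents for the case $h=0$ of Theorem 1. To our knowledge, the identity in Theorem 2, the characterization in Theorem 4 and the reduction to two examples in Theorem 5 are new.

The proofs use several existing ideas:

- The prediction rule in Figure 1 is due to Vovk (1990) and Cesa-Bianchi et al. (1997). Vovk (1998) proved its constants optimal for adversarial experts.
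- Weights on sequences of experts appear in Herbster & Warmuth (1998) and Vovk (1999), and mixtures of Markov chains in Ryabko (1988).
- The noiseless rate of half a mistake per bit appears in Haussler et al. (1994).
- The arguments involving tightness follow Hanneke (2021).
- The proof of Theorem 5 combines confusability, in the sense of Shannon (1956), with a conditional form of the classical argument that the remote past has zero entropy (Rokhlin & Sinai, 1961; Pinsker, 1964).

## Examples

**Tasks that look independent.** Fix $r\ge2$ and an irrational $\alpha$. For independent uniform $a_0,\ldots,a_{r-1}\in[0,1)$, let
$$k_t=\alpha\binom tr+\sum_{i<r}a_i\binom ti \pmod 1.$$
Any $r$ of these tasks are independent, because a nonsingular integer matrix preserves the uniform measure on the torus. Yet the process is a coordinate of a unipotent skew rotation, which is ergodic (Furstenberg, 1961) and has zero entropy. One example per task therefore suffices under every assignment.

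**Chaotic tasks.** The baker's map is deterministic and has entropy $\log2$. By Theorem 2, its worst-case long-run error on noiseless tasks is exactly $1/(2m)$.

**Two examples can be necessary.** Use a single input point and three tasks. Task 0 always has label 0, task 1 always has label 1, and task $\bullet$ has label 1 with probability $1/4$. The sequence alternates, with a uniformly random phase, between $\bullet$ and a fresh draw from $\{0,1\}$ that equals 1 with probability $1/4$.

For $m=1$, the labels are i.i.d. with the same law under both phases. After label 1, tasks 1 and $\bullet$ are equally likely, so the expected excess risk is at least $1/16$. For $m=2$, the first dataset with unequal labels reveals the phase, and all later tasks can be solved exactly.

**Finite information is needed.** Let the tasks be independent polynomials $P$ of degree $d$ with independent standard Gaussian coefficients. An input is $(u,P(u))$ with $u$ uniform on $(0,1)$. Its label is $\mathbf 1\{P(0)>0\}$, flipped with probability $1/4$. Then $d+1$ examples determine the task, while $d$ examples leave both signs of $P(0)$ with positive posterior probability. Consistency is possible exactly when $m\ge d+1$.

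## Proofs

Put $\beta=e^{-\eta}$ and $c(\eta)=2\log\frac{2}{1+\beta}$. Let $m'$ be the number of training examples per task, which is $m$ without context and $m-1$ with context.

**Lemma S1.** *Let $G$ be a random path. Suppose that, given the tasks, the contexts and $G$, the training examples are independent with laws $D_{k_t}$. Put $R_n(G)=\frac1n\sum_{t\le n}\mathrm{er}_t(G_t)$. Almost surely, the path learner satisfies $R_n\le\frac12+o(1)$ and, for every rational $\eta>0$,*
$$c(\eta)R_n\le\eta R_n(G)+\frac{1}{nm'}\log\frac1{\nu(G_{1:n})}+o(1).\tag{1}$$

*Proof.* Fix $\eta$. The numbers $e^{-\Delta_0}$ and $e^{-\Delta_1}$ sum to $1+\beta$, so the arithmetic–geometric mean inequality gives $\Delta_0+\Delta_1\ge c(\eta)$. Hence
$$|\phi^\eta(x)-y|=\frac{\Delta_y(x)}{\Delta_0(x)+\Delta_1(x)}\le\frac{\Delta_y(x)}{c(\eta)}.$$
The total weight starts at 1, is unchanged at task boundaries, and is multiplied by $e^{-\Delta_y(x)}$ at an example $(x,y)$. It is always at least the weight of $G$. Therefore $c(\eta)$ times the cumulative loss of $\phi^\eta$ is at most $\eta$ times the number of mistakes of $G$, plus $\log(1/\nu(G_{1:n}))$.

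To combine the classifiers, enumerate the $\phi^\eta$ and the constant $1/2$ as experts. On training examples $2^{j-1},\ldots,2^j-1$, restart exponential weights over the first $j$ experts. With $j$ experts and rate $\zeta$, the regret over at most $N$ rounds is at most $(\log j)/\zeta+\zeta N/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Tuning $\zeta$ in each epoch gives total regret $o(n)$ to every fixed expert.

Each $\phi_{t,i}$ is chosen before its example is seen. By Azuma's inequality and the Borel–Cantelli lemma, the cumulative losses of the learner and of $G$ differ from $nm'R_n$ and $nm'R_n(G)$ by $o(n)$ almost surely. □

To define $\nu^*$, fix a refining sequence of finite partitions that generates the Borel sets of $\mathcal X\times\mathcal Y$. A *rule* consists of a finite set $F\subset\mathcal H$, an order $r$, one of these partitions, and positive rational probabilities for $g_t\in F$ given $g_{t-r:t-1}$ and the cells of $z_{t-r},\ldots,z_t$. Its first $r$ classifiers are uniform on $F$. Without context, the cells are omitted. The prior $\nu^*$ mixes the countably many rules with positive weights.

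**Lemma S2.** *Suppose, in addition, that $(k_t,z_t,G_t)$ is stationary and ergodic and that $G_t$ is finite-valued. With prior $\nu^*$, almost surely and for all rational $\eta>0$,*
$$c(\eta)\limsup_nR_n\le\eta\,\mathbb E\,\mathrm{er}_0(G_0)+\frac{H(G_0\mid G_{<0},z_{\le0})}{m'}.\tag{2}$$
*Without context, the same holds with the $z_t$ omitted.*

*Proof.* By martingale convergence, the conditional entropy in (2) is the limit of those obtained from finite orders and finite partitions. Approximate the corresponding conditional probabilities by positive rationals. For each $\varepsilon>0$, this gives a rule whose expected log loss exceeds that entropy by at most $\varepsilon$. The ergodic theorem then yields
$$\limsup_n\frac1n\log\frac1{\nu^*(G_{1:n})}\le H(G_0\mid G_{<0},z_{\le0}),$$
as well as $R_n(G)\to\mathbb E\,\mathrm{er}_0(G_0)$. Now apply (1). □

**Lemma S3** (Barron, 1985)**.** *Let $V_n$ be discrete random variables with laws $P_n$, and let $\Pi_n$ be measures of mass at most 1. Almost surely, $\Pi_n(V_n)\le n^2P_n(V_n)$ for all large $n$.*

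*Proof.* The ratio $\Pi_n(V_n)/P_n(V_n)$ has mean at most 1. Apply Markov's inequality and Borel–Cantelli. □

**Theorem S1** (Sinai, 1964)**.** *Let $T$ be an invertible, ergodic, measure-preserving map of a standard probability space, with entropy $h>0$. For every distribution on a finite set with entropy at most $h$, there is a measurable function $\xi$ such that the variables $\xi\circ T^t$, $t\in\mathbb Z$, are i.i.d. with that distribution.*

### Proof of Theorem 1

Let $G_t$ be the first minimizer of $\mathrm{er}_t$ among the first $N$ elements of $\mathcal H$. It is a finite-valued function of $k_t$, so $H(G_0\mid G_{<0})\le h$. Also $\mathbb E\,\mathrm{er}_0(G_0)\to p$ as $N\to\infty$.

Put $q=\limsup_nR_n$. The ergodic theorem and Lemma S1 give $p\le q\le1/2$. By (2),
$$c(\eta)q-\eta p\le h/m\qquad\text{for all rational }\eta>0.$$
For $s\in[0,1/2]$,
$$\sup_{\eta>0}\Big(\log\frac{2}{1+e^{-\eta}}-\eta s\Big)=\mathrm{kl}(s\|\tfrac12),$$
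the supremum being approached as $e^{-\eta}\to s/(1-s)$. If $q>0$, taking $s=p/(2q)$ gives $\Phi(p,q)\le h/m$. The case $q=0$ is immediate. □

### Proof of Theorem 2

The upper bound follows from Theorem 1 and the reverse Fatou lemma. If $\Psi(p,h/m)=p$, any constant assignment with Bayes risk $p$ gives equality. Otherwise, fix $q$ with $p<q<\Psi(p,h/m)$ and put $s=p/(2q)$.

*The assignment.* Since $m\Phi(p,q)<h$, there is a distribution $U$ on a finite alphabet with
$$m\Phi(p,q)<H(U)<h.$$
For all small $\theta>0$, Theorem S1 provides functions $u_t=u(k_t)$ and $\sigma_t=\sigma(k_t)$ that are all independent, with $u_t\sim U$ and $\sigma_t\sim\mathrm{Ber}(\theta)$.

Split $\mathbb Z$ into blocks, starting a new one whenever $\sigma_t=1$. Let $J_t$ be the word spelled by the letters $u_i$ in the block containing $t$. Because $T$ is invertible, $J_t$ is almost surely a fixed measurable function of $k_t$.

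Let $W$ be the countable set of finite words. By the Borel isomorphism theorem, we may identify $\mathcal X$ with $\{*\}\cup\{0,1\}^W$. For $w\in W$, define $D^w$ as follows.

- With probability $1-2q$, the example is $(*,0)$.
- Otherwise, $x$ has independent fair coordinates, and $y$ is $x_w$ flipped with probability $s$.

Set $D_{k_t}=D^{J_t}$. All tasks have the same input distribution and Bayes risk $2qs=p$.

Define $D^\circ$ in the same way, but with an independent fair label in the second case. Under $D^w$, the variable $\log(dD^w/dD^\circ)$ is bounded, has mean $\Phi(p,q)$, and has a law that does not depend on $w$.

*The risk.* Fix $t$ and write $J=J_t$. Reveal all datasets and all $\sigma_i$ to the learner, and let $\pi$ be the posterior of $J$. For a classifier $\phi$, put
$$a_w=\mathbb E\big[(2\phi(x)-1)(2x_w-1)\mid x\ne*\big].$$
Its risk under $D^w$ is at least $q-q(1-2s)a_w$, and Bessel's inequality gives $\sum_wa_w^2\le1$. Since $\mathbb E\sum_w\pi(w)^2=\mathbb E\,\pi(J)$, the Cauchy–Schwarz inequality yields
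$$\mathbb E\,\mathrm{er}_t(\phi_t)\ge q-\sqrt{\mathbb E\,\pi(J)}.\tag{3}$$

*The posterior.* Given the $\sigma_i$, different blocks have independent words and data. Condition on the $\sigma_i$, and let $B$ be the length of the block containing $t$. Let $L_w$ be the likelihood ratio of its $mB$ examples under $D^w$ relative to $D^\circ$. Then
$$\pi(J)=\frac{U^B(J)L_J}{\Lambda},\qquad \Lambda=\sum_{|w|=B}U^B(w)L_w.$$
The variable $\Lambda$ is the density of the block's data relative to $(D^\circ)^{mB}$, so $\mathbb E[1/\Lambda\mid B]\le1$. For every $\delta>0$, it follows that
$$\mathbb E[\pi(J)\mid B]\le\delta+\mathbb P\big(U^B(J)L_J>\delta\mid B\big).$$
The logarithm of $U^B(J)L_J$ is a sum of $B$ i.i.d. variables with mean $m\Phi(p,q)-H(U)<0$. The last probability therefore tends to zero as $B\to\infty$.

Finally, $\mathbb P(B\le b)\le b\theta$ for every $b$. Hence $\mathbb E\,\pi(J)\to0$ as $\theta\to0$, and this expectation does not depend on $t$. Insert this into (3) and let $q\uparrow\Psi(p,h/m)$. □

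### Proof of Theorem 3

Use paths in the given class, and replace mistakes by losses. For each $\eta$, predict with the marginal distribution of $g_t$ under the normalized weights. Combine these Gibbs predictors as in Lemma S1.

Since $e^{-\eta\ell}\le1-(1-\beta)\ell$ on $[0,1]$, a Gibbs loss of $a$ lowers the logarithm of the total weight by at least
$$f_\eta(a)=-\log(1-(1-\beta)a).$$
This function is convex, increasing and Lipschitz on $[0,1]$. Jensen's inequality and the proof of Lemma S1 therefore give (1) with $f_\eta(R_n)$ on the left.

As in Theorem 1, the value $q=\limsup_n R_n\ge p$ satisfies $f_\eta(q)-\eta p\le h/m$. The supremum of the left side over $\eta>0$ is $\mathrm{kl}(p\|q)$, which proves the upper bound.

For the lower bound, take the class $\mathbb N$, examples $x\in\{0,1\}^{\mathbb N}$, and the loss $\ell(g,x)=x_g$. There is nothing to prove if the claimed value is $p$. Otherwise, fix $q\in(p,1)$ with $m\,\mathrm{kl}(p\|q)<h$, and repeat the preceding construction with $W$ identified with $\mathbb N$.

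Under $D^\circ$, let the coordinates be independent $\mathrm{Ber}(q)$ variables. Under $D^w$, change coordinate $w$ to $\mathrm{Ber}(p)$. A Gibbs predictor $Q$ has risk $q-(q-p)Q(w)$ under $D^w$, and $\sum_wQ(w)^2\le1$, so (3) holds. The posterior calculation applies with $\mathrm{kl}(p\|q)$ in place of $\Phi(p,q)$. □

### Proof of Theorem 4

Clearly (b) implies (a).

*(c) implies (b).* Let $\mathcal A$ be a countable algebra generating the Borel sets of $\mathbb K$. The set function $\hat\mu=\mathbb E\,\mathrm{freq}$ is monotone and subadditive. Hence the sets $A$ with $\inf_{B\in\mathcal A}\hat\mu(A\triangle B)=0$ form an algebra. By tightness, this algebra is closed under increasing unions, so it contains all measurable sets.

Let $\Gamma$ be the countable family of finite-valued maps $\gamma:\mathbb K\to\mathcal H$ with level sets in $\mathcal A$. Let $P_\gamma$ be the law of the path $G_t=\gamma(k_t)$, and let $\nu$ mix all $P_\gamma$ with positive weights.

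Fix $\gamma\in\Gamma$. Give a path $g_{1:n}$ in the range of $\gamma$ the mass
$$\Pi_n(g_{1:n})=\prod_{g\in\gamma(\mathbb K)}P_{\gamma^{-1}(g)}\big(\mathbf 1\{g_1=g\},\ldots,\mathbf 1\{g_n=g\}\big).$$
These masses sum to at most 1, and vanishing surprise gives $\log(1/\Pi_n(G_{1:n}))=o(n)$. By Lemma S3, the same holds for $P_\gamma$, and therefore for $\nu$. Since $c(\eta)/\eta\to1$ as $\eta\to0$, inequality (1) gives
$$\limsup_n\,(R_n-R_n(G))\le0\quad\text{almost surely}.$$

Now fix an assignment and $\varepsilon>0$. Let $\gamma_0(k)$ be the first classifier in $\mathcal H$ with excess risk at most $\varepsilon$ under $D_k$. By tightness, the set on which its index exceeds $N$ has $\hat\mu$-value tending to zero. Approximating the first $N$ level sets by members of $\mathcal A$ gives $\gamma\in\Gamma$ with $\hat\mu(\gamma\ne\gamma_0)\le\varepsilon$. Thus
$$\limsup_n(R_n-R_n^*)\le\varepsilon+\mathrm{freq}(\gamma\ne\gamma_0).$$
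The left side is nonnegative and has expectation at most $2\varepsilon$ for every $\varepsilon$. It is therefore zero almost surely.

*(a) implies vanishing surprise.* Fix $A$ and $\alpha,\delta\in(0,1/2)$. Let every input be a fixed point $x_0$, with label equal to $b_t=\mathbf 1\{k_t\in A\}$ with probability $(1+\alpha)/2$. The excess risk on task $t$ is $\alpha e_t$, where $e_t=|\phi_t(x_0)-b_t|$. Consistency gives $\sum_{t\le n}e_t=o(n)$.

The formula
$$\Pi_n(b_{1:n},S_{1:n})=2^{-mn}\prod_{t\le n}\big((1-\delta)(1-e_t)+\delta e_t\big)$$
defines a probability distribution, even if every $\phi_t$ depends on all of $S_{1:n}$. The true probability of the same pair is at most $P_A(b_{1:n})\big(\frac{1+\alpha}2\big)^{mn}$. Lemma S3 and convexity of $-\log$ give, for all large $n$,
$$\log\frac1{P_A(b_{1:n})}\le mn\log(1+\alpha)+n\log\frac1{1-\delta}+\log\frac1\delta\sum_{t\le n}e_t+2\log n.$$
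Divide by $n$, let $n\to\infty$, and then let $\alpha,\delta\to0$.

*(a) implies tightness.* Suppose that $A_j\downarrow\emptyset$ but $\inf_j\hat\mu(A_j)>0$. Then, for some $\varepsilon>0$,
$$\mathbb P\big(\inf_j\mathrm{freq}(A_j)>\varepsilon\big)>2\varepsilon.$$
Starting from $n_0=0$ and $j_1=1$, make the following choices in turn.

- Choose $n_i$ so that, with probability above $2\varepsilon$, some $n\in(n_{i-1},n_i]$ has more than $\varepsilon n$ of the first $n$ tasks in $A_{j_i}$.
- Choose $j_{i+1}>j_i$ so that $A_{j_{i+1}}$ is visited by time $n_i$ with probability below $\varepsilon$.

The sets $B_i=A_{j_i}\setminus A_{j_{i+1}}$ are disjoint. With probability above $\varepsilon$, there is a first time $\tau_i\in(n_{i-1},n_i]$ at which more than $\varepsilon\tau_i$ tasks have fallen in $B_i$. This time depends only on the tasks.

Take disjoint sets $X_i\subset\mathcal X$ of size $2mn_i$, and label all their points by independent fair coins. Assign to the tasks in $B_i$ the uniform distribution on $X_i$ with these labels. Assign to all other tasks a fixed labelled point outside the $X_i$. Every Bayes risk is zero.

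At time $\tau_i$, at least half of $X_i$ is unseen. Given the tasks and the data so far, every classifier therefore has expected risk at least $1/4$ on each task in $B_i$. Averaging over the coins as well,
$$\mathbb E\sup_{n>n_{i-1}}R_n\ge\varepsilon^2/4\qquad\text{for all }i.$$
By bounded convergence, $\mathbb E\limsup_nR_n\ge\varepsilon^2/4$. By Fubini's theorem, the learner is inconsistent for some fixed labelling, which contradicts (a).

*The stationary ergodic case.* Here $\hat\mu(A)=\mathbb P(k_0\in A)$, so the process is tight. By the Shannon–McMillan–Breiman theorem, vanishing surprise means that every process $\mathbf 1\{k_t\in A\}$ has zero entropy rate. By subadditivity of entropy, this is equivalent to $h=0$. Theorem 1 then shows that $\nu^*$ suffices. □

### Proof of Theorem 5

Clearly (b) implies (a).

To see that (c) implies (b), draw one fresh training example from each task, independently given $(k_t,z_t,G_t)_{t\in\mathbb Z}$. Together with the contexts, these form datasets of size two with the correct joint law. Letting $\eta\to0$ in (2) gives $\limsup_nR_n\le\mathbb E\,\mathrm{opt}_0+\varepsilon$. Since $R_n^*\to\mathbb E\,\mathrm{opt}_0$ and $\varepsilon$ is arbitrary, the learner is consistent. The version without context is identical.

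It remains to derive (c) from (a). We work with the two-sided process $(k_t,S_t)$ for the sample size $m$ in (a). It is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. Put $\mathcal F_t=\sigma(S_i:i\le t)$.

*Step 1: the least excess risk.* Let $\bar D=\mathbb E D_{k_0}$, and let $\lambda$ be its input marginal. Since $I(k_0;z_0)=\mathbb E\,\mathrm{KL}(D_{k_0}\|\bar D)<\infty$, almost every $D_k$ has a density $f_k(x,y)$ with respect to $\lambda$ times counting measure. We choose it jointly measurable.

Let $d_k^+$ and $d_k^-$ be the positive and negative parts of $f_k(\cdot,1)-f_k(\cdot,0)$. The excess risk of $\phi$ under $D_k$ is
$$\int\big(d_k^+(1-\phi)+d_k^-\phi\big)\,d\lambda.$$
Minimizing pointwise shows that, for a $\sigma$-field $\mathcal G$, the least expected excess risk on task 0 of a $\mathcal G$-measurable classifier is
$$e(\mathcal G)=\int\mathbb E\min\big\{\mathbb E[d_{k_0}^+(x)\mid\mathcal G],\ \mathbb E[d_{k_0}^-(x)\mid\mathcal G]\big\}\,d\lambda(x).\tag{4}$$
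The minimum is attained by a $\{0,1\}$-valued classifier. By stationarity, the learner in (a) has expected excess risk at least $e(\mathcal F_0)$ on every task. Consistency and bounded convergence imply $e(\mathcal F_0)=0$.

*Step 2: discarding recent examples.* For $r\ge1$ and $0\le j\le m$, let $\mathcal G_r^j$ be generated by $\mathcal F_{-r}$ and the first $j$ examples of each of the tasks $-r+1,\ldots,0$. In particular, $\mathcal G_r^m=\mathcal F_0$.

Let $\kappa$ be the conditional law of $\mathbf k=(k_{-r+1},\ldots,k_0)$ given $\mathcal F_{-r}$. Let $F_{\mathbf k}(\mathbf z)=\prod_tf_{k_t}(z_t)$ be the density of one example from each of these tasks. Define
$$a^\pm(x,\mathbf z^1,\ldots,\mathbf z^j)=\int d^\pm_{k_0}(x)\prod_{i=1}^jF_{\mathbf k}(\mathbf z^i)\,d\kappa(\mathbf k).$$
Bayes' rule and (4) give $e(\mathcal G_r^j)=\mathbb E\int\min\{a^+,a^-\}$, with the integral taken over all arguments. This vanishes if and only if $\mathbb E\int a^+a^-$ does. By Tonelli's theorem,
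$$\mathbb E\int a^+a^-=\mathbb E\iint\Big(\int d^+_{k_0}d^-_{k_0'}\,d\lambda\Big)\Big(\int F_{\mathbf k}F_{\mathbf k'}\Big)^{j}\,d\kappa(\mathbf k)\,d\kappa(\mathbf k'),\tag{5}$$
where infinite values are allowed and $0\cdot\infty=0$.

The set on which the integrand in (5) vanishes is the same for all $j\ge1$. Since (5) is zero for $j=m$, we obtain $e(\mathcal G^1_r)=0$ for every $r$.

If no two tasks are mutually singular, then $\int F_{\mathbf k}F_{\mathbf k'}>0$. In that case $e(\mathcal G_r^0)=0$ as well. From now on, $j=1$ in general and $j=0$ in the nonsingular case. When $j=0$, all occurrences of $z_t$ below are omitted.

*Step 3: a near-optimal path.* The $\sigma$-fields $\mathcal G_r^j$ decrease with $r$. Let $\mathcal G$ be their intersection. Reverse martingale convergence in (4) gives $e(\mathcal G)=0$. Let $\phi^*$ be a $\{0,1\}$-valued classifier attaining this value.

Among the first $N$ elements of $\mathcal H$, let $G_0$ be the first that is closest to $\phi^*$ in $L^1(\lambda)$. It is $\mathcal G$-measurable, and it tends to $\phi^*$ in $\mathbb P\otimes\lambda$-measure as $N\to\infty$. By dominated convergence, its expected excess risk is at most $\varepsilon$ for large $N$.

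Define $G_t$ by shifting $G_0$. Then $(k_t,z_t,G_t)$ is stationary and ergodic. The variable $G_0$ is $\mathcal F_0$-measurable. It is also $\mathcal G_t^j$-measurable for each $t\ge1$, so
$$G_t\text{ is determined by }\mathcal F_0\text{ and }z_1,\ldots,z_t.\tag{6}$$

*Step 4: the entropy of the path.* Stationarity, (6) and the chain rule give
$$
\begin{aligned}
nH(G_0\mid G_{<0},z_{\le0})
&\le\sum_{t=1}^nH(G_t\mid G_{1:t-1},z_{1:t})\\
&=\sum_{t=1}^nI(G_t;\mathcal F_0\mid G_{1:t-1},z_{1:t})\\
&\le I(G_{1:n},z_{1:n};\mathcal F_0)\\
&\le I(S_{1:n};\mathcal F_0)+\sum_{t=1}^nH(G_t\mid S_{1:t}).
\end{aligned}\tag{7}
$$
The last sum is $o(n)$, because $H(G_0\mid S_{-t+1:0})\to H(G_0\mid\mathcal F_0)=0$.

For the other term, put $\iota_t=I(S_0;S_{-t:-1})$, with $\iota_0=0$. Mutual information is continuous along increasing $\sigma$-fields (Pinsker, 1964). Together with data processing, this gives
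$$\iota_t\uparrow\iota_\infty=I(S_0;\mathcal F_{-1})\le I(S_0;k_0)\le m\,I(z_0;k_0)<\infty.$$
Consequently,
$$I(S_{1:n};\mathcal F_0)=\sum_{t=1}^nI(S_t;\mathcal F_0\mid S_{1:t-1})=\sum_{t=1}^n(\iota_\infty-\iota_{t-1})=o(n).$$
Dividing (7) by $n$ proves (c). □

### Proof of Theorem 6

*(i)* By stationarity, $\mathbb E\,\mathrm{er}_n(\bar\phi_n)=\mathbb E R_n$, where $R_n$ refers to the path learner. Apply Theorem 1 and the reverse Fatou lemma. If $h=0$, the nonnegative excess risk tends to zero in mean, and hence in probability.

*(ii), sufficiency.* Let $L_n$ be the largest factorial not exceeding $\sqrt n$. Pool the datasets at the times $t\le n$ with $t\equiv n\pmod{L_n}$, and minimize the empirical risk over the first $n$ elements of $\mathcal H$.

For large $n$, the period divides $L_n$. The pooled sample then consists of at least $\lfloor\sqrt n\rfloor$ examples from $D_{k_n}$. Hoeffding's inequality and Borel–Cantelli show that the estimation error tends to zero almost surely. So does the approximation error, because only finitely many tasks occur.

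*(ii), necessity.* Fix $A$ and put $b_t=\mathbf 1\{k_t\in A\}$. Use a single input $x_0$, with labels $b_t$ flipped independently with probability $1/4$. Almost surely, rounding $\phi_t(x_0)$ gives $b_t$ for all large $t$.

By Lévy's conditional Borel–Cantelli lemma, the error probabilities given the tasks and $S_{1:t-1}$ are almost surely summable. Each is either zero or at least $4^{-m}$, so they are eventually zero. Eventually, therefore, the rounded prediction is correct even when the current labels are replaced by zeros.

The label flips are independent of the tasks. By Fubini's theorem, we can fix them so that almost every sequence $b$ obeys one deterministic recursion $b_t=\psi_t(b_1,\ldots,b_{t-1})$ for all large $t$. Only countably many sequences do so, and hence the law of $b$ has an atom. A stationary ergodic law with an atom is uniform on a periodic orbit. Thus $b$ is periodic and $\mathbb P(k_0\in A)$ is rational.

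This holds for every $A$. If the law of $k_0$ were not finitely supported, there would be disjoint sets of positive masses $p_1,p_2,\ldots$ with $p_{i+1}\le p_i/3$. Their unions would have uncountably many different masses, a contradiction. So only finitely many tasks occur, each at a periodic set of times, and the process is periodic. □
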